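\documentclass[12pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On the Possible Limits of Gaussian Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Conditional distribution, Schur complement, singular normal distribution, asymptotic expansion, rank condition, Lyapunov equation}

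\begin{document}

\begin{abstract}
When Gaussian distributions approach a singular limit, their conditional covariance matrices may diverge or converge to the wrong value. Lumpp and Drton gave a sufficient condition for convergence in terms of a first-order expansion of the joint covariance matrices. For an expansion of any order, and with no nondegeneracy assumption, we determine the exact set of possible limits. It is an affine image of a matrix interval cut by explicit rank conditions. This yields necessary and sufficient conditions for convergence at every order, as well as the exact range of each limiting conditional covariance. We also characterize convergence for indefinite matrices, and we treat acyclic Lyapunov models with any number of time scales.
\end{abstract}

\maketitle

\section{Introduction}

Let $X\sim\mathcal N(0,\Sigma)$ be a Gaussian vector in $\R^p$, and partition $[p]=\{1,\dots,p\}$ into nonempty sets $S$ and $R$, with $k=|S|$. Conditionally on $X_S$, the vector $X_R$ has covariance matrix
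\[
\Sigma_{R\mid S}=\Sigma_{R,R}-\Sigma_{R,S}(\Sigma_{S,S})^+\Sigma_{S,R},
\]
with $(\cdot)^+$ the Moore--Penrose inverse. Fix an integer $d\ge0$ and symmetric matrices $G_1,\dots,G_d$. We say that a sequence of symmetric matrices $\Sigma^{(m)}$ \emph{has expansion $P$} if
\begin{equation}\label{eq:expansion}
\Sigma^{(m)}=P(1/m)+o(m^{-d}),\qquad P(t)=\Sigma+tG_1+\dots+t^dG_d .
\end{equation}
We ask what \eqref{eq:expansion} implies about the matrices $\Sigma^{(m)}_{R\mid S}$.

If $\Sigma_{S,S}$ is singular, these matrices need not tend to $\Sigma_{R\mid S}$ \citep[Example 3.11]{lauritzen1996}. They do so if the rank of $\Sigma^{(m)}_{S,S}$ does not drop in the limit \citep{stewart1969}. Under a rank condition of this kind, \citet{ac2026} also treat nonlinear functionals conditioned on Gaussian factors. When the rank drops, the closest earlier result is Theorem~1.2 of \citet{ld2025}, which extends work of \citet[Section 7]{berczi2023}. It concerns $d=1$ and invertible symmetric matrices $\Sigma^{(m)}$, and it gives $\Sigma^{(m)}_{R\mid S}\to\Sigma_{R\mid S}$ provided that
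\begin{gather}
\text{the quadratic form $(G_1)_{S,S}$ is nondegenerate on $\ker(\Sigma_{S,S})$,}\label{eq:nondeg}\\
\im(\Sigma_{S,R})\subseteq\im(\Sigma_{S,S});\label{eq:image}
\end{gather}
see Remark~\ref{rem:f} for this formulation. Higher-order degenerations can be analyzed when a matrix depends analytically on a parameter \citep{ahh2001,ub2024}. In \eqref{eq:expansion}, however, the remainder is unknown, and it may determine the smallest eigenvalues of $\Sigma^{(m)}_{S,S}$. We find every limit that such a remainder can produce.

\medskip
\textbf{Notation.}
We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the Euclidean and spectral norms. Asymptotic statements refer to $t\downarrow0$, with $t=1/m$ along sequences, and are made for small $t$ only. The relation $a\asymp b$ means that $a/b$ stays between two positive constants. The coordinate subspace indexed by $J$ is $\R^J$, and $\Pi_J$ is the orthogonal projection onto it.

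Call $P$ \emph{feasible} if some positive semidefinite sequence has expansion $P$. For feasible $P$ and $0\le\theta<d+1$, put
\[
P_\theta(t)=P(t)\big(P(t)+t^\theta I\big)^{-1}P(t).
\]
For $h=0,\dots,d$, define
\begin{align}
q_h&=\text{the number of eigenvalues of $P_h(t)_{S,S}$ that are $o(t^{2d-h})$},\label{eq:q}\\
L_h&=\lim_{t\downarrow0}\big(P_{h+1/2}(t)+t^{2d-h+1/2}I\big)_{R\mid S}.\label{eq:L}
\end{align}
These definitions involve only matrices that are rational in $\sqrt t$, so they can be evaluated symbolically. Lemma~\ref{lem:invariants} shows that the limits exist, that $q_0\le\dots\le q_d$, and that $0\preceq L_0\preceq\dots\preceq L_d$. Let $h_*$ be the largest $h$ with $q_h=0$, or $h_*=-1$ if there is none. Finally, set $L_{-1}=0$ and
\[
\Psi=[\,\Psi_0\mid\dots\mid\Psi_d\,],\qquad \Psi_h=(L_h-L_{h-1})^{1/2}.
\]
If a square matrix $H$ is indexed by the columns of $\Psi$, then $H_{\le h}$ is its principal submatrix for the blocks $0,\dots,h$.

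\begin{example}\label{ex:intro}
Let $d=3$, $S=\{1\}$, $a\in\R$, and
\[
P(t)=\begin{pmatrix}0&at^2&t^3\\ at^2&1&0\\ t^3&0&t^2\end{pmatrix}.
\]
The $(1,1)$ entries of $P_2(t)$ and $P_3(t)$ both have exact order $t^4$. Hence $q_2=0$, $q_3=1$ and $h_*=2$. Formula \eqref{eq:L} gives $L_2=\diag(1/(1+a^2),0)$ and $L_3=\diag(1,0)=\Sigma_{R\mid S}$.
\end{example}

Let $\mathcal L$ be the set of all accumulation points of $\Sigma^{(m)}_{R\mid S}$, taken over all positive semidefinite sequences with expansion $P$. Our main result determines this set.

\begin{theorem}\label{thm:main}
Let $P$ be a feasible expansion of any order $d\ge0$. Then
\begin{equation}\label{eq:main}
\mathcal L=\big\{L_d-\Psi H\Psi^T:\ 0\preceq H\preceq I,\ \ \rank(H_{\le h})\le q_h\text{ for }h=0,\dots,d\big\},
\end{equation}
and each element of $\mathcal L$ is the limit of $\Sigma^{(m)}_{R\mid S}$ for a positive definite sequence with expansion $P$. All $L\in\mathcal L$ satisfy $L_{h_*}\preceq L\preceq L_d\preceq\Sigma_{R\mid S}$. Moreover, among positive definite sequences with expansion $P$,
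\begin{itemize}
\item[(i)] $\Sigma^{(m)}_{R\mid S}$ converges for every sequence if and only if $L_{h_*}=L_d$;
\item[(ii)] $\Sigma^{(m)}_{R\mid S}\to\Sigma_{R\mid S}$ for every sequence if and only if $L_{h_*}=\Sigma_{R\mid S}$.
\end{itemize}
\end{theorem}

In Example~\ref{ex:intro}, the limits of the conditional variance of $X_2$ fill the interval $[1/(1+a^2),1]$. For $a=0$, every sequence thus has the correct limit, even though $P(t)_{S,S}$ vanishes identically. So convergence cannot be characterized by nondegeneracy of the conditioning block.

Questions of conditional independence concern single entries, whose range is as follows.

\begin{corollary}\label{cor:entries}
Let $P$ be feasible, let $i,j\in R$, and put $D=L_d-L_{h_*}$. Then $\{L_{ij}:L\in\mathcal L\}$ is the closed interval with endpoints
\[
\tfrac12\Big((L_d+L_{h_*})_{ij}\pm\sqrt{D_{ii}D_{jj}}\Big).
\]
In particular, the expansion forces $\liminf_m|(\Sigma^{(m)}_{R\mid S})_{ij}|>0$ if and only if $(L_d+L_{h_*})_{ij}^2>D_{ii}D_{jj}$.
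\end{corollary}

At first order, the criteria in Theorem~\ref{thm:main} take a simple form.

\begin{corollary}\label{cor:first}
Let $d=1$ and let $P$ be feasible. Then $L_1=\Sigma_{R\mid S}$, and $\mathcal L=\{\Sigma_{R\mid S}\}$ if and only if \eqref{eq:nondeg} holds or $\Sigma_{R\mid S}=0$.
\end{corollary}

The theorem of Lumpp and Drton also allows indefinite matrices. In that larger class the remainder is unconstrained by positivity, and the answer is a dichotomy.

\begin{proposition}\label{prop:indefinite}
Let $\Sigma,G_1,\dots,G_d$ be arbitrary symmetric matrices. Consider all symmetric sequences with expansion $P$ for which $\Sigma^{(m)}$ and $\Sigma^{(m)}_{S,S}$ are invertible. If $P(t)_{S,S}$ is invertible for small $t>0$ and
\begin{equation}\label{eq:indefinite}
(P(t)_{S,S})^{-1}=O(t^{-d}),\qquad (P(t)_{S,S})^{-1}P(t)_{S,R}=O(t^{-d/2}),\qquad P(t)_{R\mid S}=O(1),
\end{equation}
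then $\Sigma^{(m)}_{R\mid S}\to\lim_{t\downarrow0}P(t)_{R\mid S}$ for all these sequences. Otherwise, $\Sigma^{(m)}_{R\mid S}$ is unbounded for one of them. For $d=1$, the first case occurs if and only if \eqref{eq:nondeg} and \eqref{eq:image} hold, and the limit is then $\Sigma_{R\mid S}$.
\end{proposition}

\begin{remark}\label{rem:f}
Let $d=1$ and $r=\rank(\Sigma_{S,S})$. \citet{ld2025} state \eqref{eq:nondeg} as the nonvanishing of a sum of products of minors. By their Lemma~3.1, this sum is a nonzero multiple of the coefficient of $t^{k-r}$ in $\det P(t)_{S,S}$. Diagonalizing $\Sigma_{S,S}$ shows that this coefficient is nonzero exactly when \eqref{eq:nondeg} holds. Since $k-r$ eigenvalues of $P(t)_{S,S}$ are $O(t)$ and the others stay away from zero, \eqref{eq:nondeg} is also equivalent to $(P(t)_{S,S})^{-1}=O(1/t)$.
\end{remark}

\begin{remark}
Our proofs remain valid if $1/m$ is replaced by any positive null sequence, so expansions in fractional powers of $m$ are covered. The criteria describe what an expansion determines. When they fail, a particular sequence may still converge.
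\end{remark}

Section~\ref{sec:motivation} gives a Lyapunov model for which first-order information is not enough. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} by a pivoting procedure that compares a factor of $P$ with the uncertainty in that factor. Section~\ref{sec:scales} treats Lyapunov models with several time scales. The two corollaries and Proposition~\ref{prop:indefinite} are proved in the appendix.

\section{A motivating application}\label{sec:motivation}

The stationary covariance matrix of an Ornstein--Uhlenbeck process with stable drift matrix $M$ and diffusion matrix $\Omega$ solves
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+\Omega=0 .
\end{equation}
To exhibit conditional dependence in these models, \citet{boege2024} and \citet{ld2025} let some coordinates follow their parents at a rate $m\to\infty$. The next example shows that, with degenerate noise, the outcome of this construction depends on the second-order term.

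\begin{example}\label{ex:lyap}
For the path $1\to2\to3$ and a null sequence $\gamma_m\ge0$, take $\Omega^{(m)}=\diag(2,0,2\gamma_m)$. With $u=1/(m+1)$, equation \eqref{eq:lyap} holds for
\[
M^{(m)}=\begin{pmatrix}-1&0&0\\1&-1&0\\0&m&-m\end{pmatrix},\qquad
\Sigma^{(m)}=\frac12\begin{pmatrix}2&1&1-u\\1&1&1-u^2\\1-u&1-u^2&1-u^2+2\gamma_m/m\end{pmatrix}.
\]
Let $S=\{2,3\}$. The singular limit has $\Sigma_{1\mid S}=1/2$, whereas
\[
\Sigma^{(m)}_{1\mid S}=\frac12-\frac{(1-u)^2}{2(1-u^2)+4\gamma_m/(mu^2)} .
\]
The first-order expansion is the same for all choices of $\gamma_m$. It has $(G_1)_{S,S}=0$, so \eqref{eq:nondeg} fails, and every value in $[0,1/2]$ occurs as a limit.

Now let $\gamma_m=c/m$, and expand to order $d=2$. The eigenvalues of $P(t)_{S,S}$ have orders $1$ and $t^2$, so $q_2=0$ by Lemma~\ref{lem:invariants} below. By Theorem~\ref{thm:main}, all covariance sequences with this expansion have the same limiting conditional variance. The last display identifies it as $L_2=c/(1+2c)$, which is smaller than $\Sigma_{1\mid S}$. Indeed, $m(X_2-X_3)$ is a noisy measurement of $X_1-X_2$, and this measurement is absent from the singular limit.
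\end{example}

\section{Proof of the main theorem}\label{sec:proof}

We use two classical facts about Schur complements; see \citet{anderson1971} and, for their perturbation theory, \citet{stewart1995}. Given $B\in\R^{S\times R}$, let $Z=Z(B)$ be the $p\times|R|$ matrix with $Z_{S,R}=-B$ and $Z_{R,R}=I$. If $A$ is symmetric and $A_{S,S}$ is invertible, completing the square gives
\begin{equation}\label{eq:square}
A_{R\mid S}=Z^TAZ-\big((AZ)_{S,R}\big)^T(A_{S,S})^{-1}(AZ)_{S,R}.
\end{equation}
If $A\succeq0$, then $y^TA_{R\mid S}\,y=\min\{z^TAz:z_R=y\}$. Hence $A\mapsto A_{R\mid S}$ is monotone on positive semidefinite matrices, and for $A,\Sigma\succeq0$,
\begin{equation}\label{eq:upper}
A_{R\mid S}\preceq\Sigma_{R\mid S}+Z_0^T(A-\Sigma)Z_0,\qquad Z_0=Z\big((\Sigma_{S,S})^+\Sigma_{S,R}\big).
\end{equation}
We also use Rellich's theorem: a real symmetric matrix that is analytic in one real variable near $0$ has analytic eigenvalues and an analytic orthonormal basis of eigenvectors near $0$ \citep[Section II.6]{kato1995}.

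Let $P$ be feasible. Then its eigenvalues satisfy $\lambda_i(1/m)\ge-o(m^{-d})$. By analyticity, each of them either is $O(t^{d+1})$ or satisfies $\lambda_i(t)\asymp t^a$ for an integer $0\le a\le d$. Collect the $n$ eigenvalues of the second kind in a diagonal matrix $\Lambda(t)$, and their orthonormal eigenvectors in $U(t)\in\R^{p\times n}$. If $n=0$, then $P=0$, all $L_h$ vanish, and $\mathcal L=\{0\}$. So assume $n\ge1$. For an orthogonal $n\times n$ matrix $Q(t)$, to be chosen in Lemma~\ref{lem:pivot}, set
\[
\Phi=U\Lambda^{1/2}Q,\qquad K=\Phi_{S,[n]},\qquad W=t^d\Lambda^{-1/2}Q .
\]
Then
\begin{equation}\label{eq:basic}
\Phi\Phi^T=P+O(t^{d+1}),\qquad \Phi W^T=t^dU,\qquad W=O(t^{d/2}),\qquad W^{-1}=O(t^{-d}).
\end{equation}
The first lemma shows that $W$ measures exactly how far the remainder can move the factor $\Phi$.

\begin{lemma}\label{lem:factor}
A sequence $\Sigma^{(m)}$ is positive semidefinite with expansion $P$ if and only if
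\begin{equation}\label{eq:factor}
\Sigma^{(m)}=FF^T+N,\qquad F=\Phi+EW,
\end{equation}
for sequences of matrices $E=o(1)$ and $N=o(t^d)$ with $N\succeq0$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:basic}. For necessity, let $A=(\Sigma^{(m)})^{1/2}$ and $\Delta=\Sigma^{(m)}-U\Lambda U^T=o(t^d)$. Put $F=AUQ$ and $N=A(I-UU^T)A$. Then $\Sigma^{(m)}=FF^T+N$, and
\[
\|N\|=\|(I-UU^T)A^2(I-UU^T)\|\le\|\Delta\|.
\]
The matrix $Y=AU-U\Lambda^{1/2}$ solves the usual Sylvester equation for a difference of square roots, $AY+Y\Lambda^{1/2}=\Delta U$. Its $i$-th column thus satisfies $(A+\lambda_i^{1/2}I)Ye_i=\Delta Ue_i$. As $A\succeq0$, we get $\lambda_i^{1/2}\|Ye_i\|\le\|\Delta\|$. Therefore $E=t^{-d}Y\Lambda^{1/2}$ is $o(1)$, and $EW=YQ=F-\Phi$.
\end{proof}

We next choose $Q$ so that, in each coordinate, either the signal $K$ or the uncertainty $W$ dominates. Write $K_j$ and $W_j$ for the $j$-th columns.

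\begin{lemma}\label{lem:pivot}
There are an orthogonal matrix $Q$, analytic in $\sqrt t$, and a partition $[n]=\alpha\cup\beta$ with the following properties.
\begin{itemize}
\item[(a)] If $j\in\alpha$, then $K_j\perp K_l$ for $l>j$, and $\|K_l\|+\|W_l\|=O(\|K_j\|)$ for $l\ge j$.
\item[(b)] If $j\in\beta$, then $W_j\perp W_l$ for $l>j$, and $t^{-1/2}\|K_l\|+\|W_l\|=O(\|W_j\|)$ for $l\ge j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K^0,W^0$ be the matrices obtained for $Q=I$; they are analytic in $\sqrt t$. We choose the columns of $Q$ in order. Suppose that the columns of an analytic matrix $V$ form an orthonormal basis of the orthogonal complement of the first $j-1$ columns, starting with $V=I$.

Apply Rellich's theorem, in the variable $\sqrt t$, to the Gram matrices of $K^0V$ and of $W^0V$. Two analytic eigenvalues either coincide or are strictly ordered for small $t>0$. So each Gram matrix has an analytic orthonormal eigenbasis whose first vector belongs to the largest eigenvalue. In particular, $\|K^0V\|$ and $\|W^0V\|$ are norms of analytic vectors. Each is therefore zero or has the exact order of an integer power of $\sqrt t$.

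If $\|W^0V\|=O(\|K^0V\|)$, put $j$ in $\alpha$ and select the eigenbasis for $K^0V$. Otherwise $\|K^0V\|=O(t^{1/2}\|W^0V\|)$; put $j$ in $\beta$ and select the eigenbasis for $W^0V$. Map the selected basis to $\R^n$ by $V$. Its first vector becomes the $j$-th column of $Q$, and the others form the next $V$. All later columns of $Q$ lie in the span of these other vectors, which gives the orthogonality in (a) and (b). The bounds hold because we selected the largest eigenvalue.
\end{proof}

Fix this $Q$. Put $\rho_j=\|K_j\|$ for $j\in\alpha$, and $\rho_j=t^{1/2}\|W_j\|$ for $j\in\beta$. These are norms of vectors analytic in $\sqrt t$, and they are nonzero because $W$ is invertible. Hence $\rho_j^2\asymp t^{a_j}$ for integers $a_j$. Lemma~\ref{lem:pivot} gives $\|K_j\|+t^{1/2}\|W_j\|\asymp\rho_j$ and $a_1\le\dots\le a_n$. Together with \eqref{eq:basic}, it also gives
\begin{equation}\label{eq:orders}
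a_j\le2d\ \text{ for }j\in\alpha,\qquad a_l>d\ \text{ for }l\in\beta,\qquad a_j<a_l\ \text{ for }j\in\alpha,\ l\in\beta,\ j<l.
\end{equation}
Define
\[
J_h=\{j\in[n]:a_j>2d-h\}\quad(0\le h\le d),\qquad J_{-1}=\emptyset,\qquad C=\Phi(0)_{R,[n]} .
\]
The sets $J_0\subseteq\dots\subseteq J_d$ are final segments of $[n]$. They encode the quantities in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:invariants}
For $h=0,\dots,d$, we have $q_h=k-|\alpha\setminus J_h|$ and $L_h=C\Pi_{J_h}C^T$. Furthermore, $q_d$ is the number of eigenvalues of $P(t)_{S,S}$ that are $o(t^d)$.
\end{lemma}

\begin{proof}
Let $\nu=2d-h$. The spectral decomposition of $P$ shows that $P+t^\theta I\succ0$ and
\begin{equation}\label{eq:Ptheta}
P_\theta=\Phi\Gamma_\theta\Phi^T+O(t^{2d+2-\theta}),\qquad \Gamma_\theta=(I+t^{\theta-2d}W^TW)^{-1}.
\end{equation}

\emph{The integers $q_h$.} By \eqref{eq:Ptheta},
\[
t^{-\nu}(P_h)_{S,S}=K(t^\nu I+W^TW)^{-1}K^T+O(t^2).
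\]
The nonzero eigenvalues of the first term are the nonzero min-max values of the quotient
\[
\frac{\|Ky\|^2}{t^\nu\|y\|^2+\|Wy\|^2}.
\]
On $\R^{\alpha\setminus J_h}$, the numerator equals $\sum_j\rho_j^2y_j^2$. By Lemma~\ref{lem:pivot}(a) and $a_j\le\nu$, the quotient is bounded away from zero there. A vector in the complementary coordinate subspace is $y=y'+y''$ with $y'\in\R^\beta$ and $y''\in\R^{\alpha\cap J_h}$. Lemma~\ref{lem:pivot} gives
\[
\|Ky'\|=O(t^{1/2}\|Wy'\|),\qquad \|Ky''\|+\|Wy''\|=O(t^{(\nu+1)/2}\|y\|).
\]
Since $\|Wy'\|\le\|Wy\|+\|Wy''\|$, the quotient is $O(t)$ on this subspace. So $|\alpha\setminus J_h|$ eigenvalues stay away from zero and all others tend to zero, which proves the formula for $q_h$. The eigenvalues of $\Gamma_d$ are $\asymp1$, so the ordered eigenvalues of $K\Gamma_dK^T$ are comparable to those of $KK^T=P_{S,S}+O(t^{d+1})$. This proves the last claim.

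\emph{The matrices $L_h$.} We first show that, uniformly in $y$,
\begin{equation}\label{eq:norms}
\|Ky\|^2+t\|Wy\|^2\asymp\sum_j\rho_j^2y_j^2 .
\end{equation}
The upper bound is the triangle inequality. For the lower bound, take the inner product of $Ky$ with $K_j/\|K_j\|$ if $j\in\alpha$, and that of $t^{1/2}Wy$ with $W_j/\|W_j\|$ if $j\in\beta$. The terms with index above $j$ vanish, so
\[
\rho_j|y_j|\le\|Ky\|+t^{1/2}\|Wy\|+O\Big(\sum_{i<j}\rho_i|y_i|\Big).
\]
Induction on $j$ gives \eqref{eq:norms}.

By \eqref{eq:Ptheta}, $P_{h+1/2}+t^{\nu+1/2}I$ is the covariance matrix of $X=\Phi\xi+\eta$, where $\xi$ and $\eta$ are independent centered Gaussian vectors with covariance matrices $\Gamma_{h+1/2}$ and $t^{\nu+1/2}(I+O(t))$. The precision matrix of $\xi$ given $X_S$ is $\Gamma_{h+1/2}^{-1}+K^T\Cov(\eta_S)^{-1}K$. Writing it as $I+D$, we obtain
\[
y^TDy\asymp t^{-\nu-1/2}\big(\|Ky\|^2+t\|Wy\|^2\big)\asymp\sum_jt^{a_j-\nu-1/2}y_j^2 .
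\]
The coefficients on the right tend to $0$ for $j\in J_h$ and to $\infty$ otherwise. Thus $(I+D)^{-1}$ lies, in the Loewner order, between two diagonal matrices that tend to $\Pi_{J_h}$. Finally, $X_R-C\xi\to0$ in $L^2$, and subtracting a conditional expectation is a contraction in $L^2$. Hence $\Cov(X_R\mid X_S)\to C\Pi_{J_h}C^T$.
\end{proof}

Now consider a sequence of the form \eqref{eq:factor}. It is the covariance sequence of $X=F\xi+\eta$, with $\xi\sim\mathcal N(0,I_n)$ and $\eta\sim\mathcal N(0,N)$ independent. Write $F_S$ and $E_S$ for the rows indexed by $S$, so that $F_S=K+E_SW$, and set
\[
H^{(m)}=I-\Cov(\xi\mid X_S)=F_S^T(F_SF_S^T+N_{S,S})^+F_S .
\]
Again $X_R-C\xi\to0$ in $L^2$, so
\begin{equation}\label{eq:reduction}
\Sigma^{(m)}_{R\mid S}=C(I-H^{(m)})C^T+o(1).
\end{equation}
Let $\mathcal H$ be the set of symmetric $n\times n$ matrices $H$ such that
\[
0\preceq H\preceq I,\qquad He_j=e_j\ \text{ for }j\notin J_d,\qquad \rank(H_{J_h,J_h})\le q_h\ \text{ for }h=0,\dots,d .
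\]
The next two lemmas identify $\mathcal H$ as the set of possible limits of $H^{(m)}$.

\begin{lemma}\label{lem:necessary}
Every accumulation point $H$ of $H^{(m)}$ belongs to $\mathcal H$.
\end{lemma}

\begin{proof}
Clearly $0\preceq H\preceq I$. Let $j\notin J_d$. By \eqref{eq:orders}, all indices up to $j$ lie in $\alpha$, so $K_j$ is orthogonal to every other column of $K$. The vector $x=K_j/\rho_j^2$ therefore satisfies $K^Tx=e_j$, and $x=O(t^{-d/2})$. It follows that
\[
x^TX_S-\xi_j=x^TE_SW\xi+x^T\eta_S\to0\quad\text{in }L^2 .
\]
Thus $H_{jj}=1$, and $H\preceq I$ forces $He_j=e_j$.

For the rank conditions, fix $J=J_h$ and consider
\[
\mathcal Y_m=\{y\in\ker F_S:\ y_i=0\text{ for all }i\in\beta\setminus J\}\subseteq\ker H^{(m)} .
\]
Its dimension is at least $n-k-|\beta\setminus J|$, which equals $|J|-q_h$ by Lemma~\ref{lem:invariants}. We claim that unit vectors $y\in\mathcal Y_m$ approach $\R^J$. This is clear if $\alpha\setminus J$ is empty. Otherwise, put
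\[
\mu=\max_{j\in\alpha\setminus J}\rho_j|y_j|,\qquad \kappa=\min_{j\in\alpha\setminus J}\rho_j .
\]
The vector $y$ is supported on $\alpha\cup J$, and every index in $\alpha\setminus J$ precedes every index in $J$. So Lemma~\ref{lem:pivot}(a) gives $\|Ky\|\ge\mu$ and $\|Wy\|=O(\mu+\kappa)$. From $Ky=-E_SWy$ we get $\mu=o(\mu+\kappa)$, and hence $\mu=o(\kappa)$. Thus $y_j\to0$ for $j\in\alpha\setminus J$, as claimed.

Passing to a subsequential limit of orthonormal bases, we find $\dim(\ker H\cap\R^J)\ge|J|-q_h$. Therefore $\rank(H_{J,J})\le q_h$.
\end{proof}

\begin{lemma}\label{lem:sufficient}
Every $H\in\mathcal H$ is the limit of $H^{(m)}$ for some choice of $E$ and $N$ in \eqref{eq:factor}.
\end{lemma}

\begin{proof}
Call such limits \emph{attainable}. They form a closed set: given choices whose limits tend to $H$, use the $i(m)$-th choice at step $m$, where $i(m)\to\infty$ slowly enough. Let $b=\max(n-k,0)$. The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate.

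\emph{A family of attainable matrices.} Let $\mathcal Y\subseteq\R^n$ have dimension $b$, and let the columns of $V$ be an orthonormal basis of $\mathcal Y^\perp$. Let $D\succeq0$ be an $n\times n$ matrix supported on $J_d\times J_d$. Define
\[
H(\mathcal Y,D)=V\big(V^T(I+D)V\big)^{-1}V^T,
\]
which is continuous in $\mathcal Y$. We show that this matrix is attainable if $\mathcal Y$ has a basis $v_1,\dots,v_b$ whose leading indices $i_1<\dots<i_b$ lie in $\beta$.

By Lemma~\ref{lem:pivot}(b), $\|Kv_c\|=O(t^{1/2}\|W_{i_c}\|)$. By the same lemma, the $b\times b$ matrix with entries
\[
\frac{W_{i_{c'}}^TWv_c}{\|W_{i_{c'}}\|\,\|W_{i_c}\|}
\]
is bounded, vanishes for $c'<c$, and has a constant diagonal with no zero entry. So its inverse is bounded. For $y=\sum_cx_cv_c$, this gives $\sum_c|x_c|\|W_{i_c}\|=O(\|Wy\|)$. Consequently,
\[
\|Ky\|=O(t^{1/2}\|Wy\|)\quad\text{uniformly in }y\in\mathcal Y .
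\]
Define $E_S$ by $E_SWy=-Ky$ for $y\in\mathcal Y$ and by $E_S=0$ on $(W\mathcal Y)^\perp$. Then $E_S=O(t^{1/2})$ and $\mathcal Y\subseteq\ker F_S$. Since $W$ is invertible and $\dim\mathcal Y^\perp\le k$, an arbitrarily small change in $E_S$ makes $\ker F_S=\mathcal Y$.

Set $N_{S,S}=F_SDF_S^T$, and let the remaining entries of $E$ and $N$ be zero. For $j\in J_d$, we have $K_j=O(t^{(d+1)/2})$ and $E_SW_j=o(t^{d/2})$. Hence $N=o(t^d)$. We may realize $X_S$ as $F_S(\xi+\zeta)$, with $\zeta\sim\mathcal N(0,D)$ independent of $\xi$. Observing this vector is equivalent to observing $V^T(\xi+\zeta)$. Thus $H^{(m)}=H(\mathcal Y,D)$ for all large $m$.

\emph{Rank bounds for all final segments.} Let $H\in\mathcal H$. We claim that every final segment $J$ of $[n]$, including the empty one, satisfies
\begin{equation}\label{eq:segments}
\rank(H_{J,J})\le k-|\alpha\setminus J| .
\end{equation}
By \eqref{eq:orders}, we have $J_0\subseteq\beta$ and $[n]\setminus J_d\subseteq\alpha$. For $1\le h\le d$, the exponent $a_j$ is constant on $J_h\setminus J_{h-1}$, so within this set the indices in $\beta$ precede those in $\alpha$. Hence, for some $h\ge0$, the segment $J$ arises from $J_h$ either by deleting indices in $\beta$ or by adding indices in $\alpha$. The bound \eqref{eq:segments} holds for $J_h$. Deleting an index in $\beta$ leaves its right side unchanged and does not increase its left side. Adding an index in $\alpha$ raises the right side by one. It raises the left side by at most one, because $H$ is a Gram matrix. This proves \eqref{eq:segments}. As $H\succeq0$, it follows that
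\begin{equation}\label{eq:kernel}
\dim(\ker H\cap\R^J)\ge n-k-|\beta\setminus J| .
\end{equation}

\emph{Approximating $H$.} We use the standard argument that a Schubert cell is dense in its Schubert variety \citep[Section 9.4]{fulton1997}. By \eqref{eq:kernel}, $\dim\ker H\ge b$. Choose a basis of $\ker H$ with distinct leading indices. Let $v_1,\dots,v_b$ be the basis vectors with the $b$ largest leading indices $l_1<\dots<l_b$, and let $\mathcal Y$ be their span.

For $J=\{l_c+1,\dots,n\}$, the left side of \eqref{eq:kernel} equals $b-c$. Thus $|\beta\cap[l_c]|\ge c$, so the $c$-th smallest element $i_c$ of $\beta$ exists and satisfies $i_c\le l_c$. For small $\varepsilon>0$, the vector $v_c+\varepsilon e_{i_c}$ has leading index $i_c$. The span of these vectors is covered by the first part of the proof, and it tends to $\mathcal Y$ as $\varepsilon\to0$. By closedness, $H(\mathcal Y,D)$ is attainable for every $D$ as above.

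Finally, let $V$ again be an orthonormal basis of $\mathcal Y^\perp$. For $0<\gamma<1$, put $H_\gamma=(1-\gamma)H+\gamma VV^T$. This matrix has image $\mathcal Y^\perp$, satisfies $H_\gamma\preceq VV^T$, and fixes $e_j$ for $j\notin J_d$. Hence $D=H_\gamma^+-VV^T$ is positive semidefinite and supported on $J_d\times J_d$, and $H(\mathcal Y,D)=H_\gamma$. Letting $\gamma\to0$ shows that $H$ is attainable.
\end{proof}

It remains to translate $\mathcal H$ into the terms of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The set of limits.} By \eqref{eq:reduction} and Lemmas~\ref{lem:factor}, \ref{lem:necessary} and~\ref{lem:sufficient},
\[
\mathcal L=\{C(I-H)C^T:H\in\mathcal H\},
\]
and each element is the limit along an entire positive semidefinite sequence. For a fixed $A\succeq0$, monotonicity and \eqref{eq:upper} give $(A+\gamma I)_{R\mid S}\to A_{R\mid S}$ as $\gamma\downarrow0$. Adding small enough multiples of $I$ therefore makes the sequence positive definite without changing its expansion or this limit.

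Let $C_h$ consist of the columns of $C$ indexed by $J_h\setminus J_{h-1}$. By Lemma~\ref{lem:invariants}, $C_hC_h^T=\Psi_h^2$. Every $H\in\mathcal H$ is the direct sum of an identity matrix and $H_{J_d,J_d}$. So \eqref{eq:main} holds with $[\,C_0\mid\dots\mid C_d\,]$ in place of $\Psi$. Polar decomposition gives partial isometries $T_h$ with $C_h=\Psi_hT_h$ and $\Psi_h=C_hT_h^T$. Congruence by a block diagonal contraction preserves both $0\preceq H\preceq I$ and the rank conditions. Applying this to $\diag(T_0,\dots,T_d)$ and to its transpose proves \eqref{eq:main}.

\emph{The criteria.} Taking $H=0$ in \eqref{eq:main} shows $L_d\in\mathcal L$, so $L_d\preceq\Sigma_{R\mid S}$ by \eqref{eq:upper}. Let $\Psi_*=[\,\Psi_{h_*+1}\mid\dots\mid\Psi_d\,]$, so that $\Psi_*\Psi_*^T=L_d-L_{h_*}$. The rank conditions force the rows and columns of $H$ in the blocks $0,\dots,h_*$ to vanish. On the other blocks, they allow every matrix of rank at most one. Hence
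\begin{equation}\label{eq:sandwich}
\{L_d-\Psi_*H\Psi_*^T:0\preceq H\preceq I,\ \rank H\le1\}\subseteq\mathcal L\subseteq\{L_d-\Psi_*H\Psi_*^T:0\preceq H\preceq I\}.
\end{equation}
This gives $L_{h_*}\preceq L\preceq L_d$ on $\mathcal L$, and it shows that $\mathcal L=\{L_d\}$ if and only if $L_{h_*}=L_d$. In that case every sequence $\Sigma^{(m)}_{R\mid S}$, being bounded, converges to $L_d$. Otherwise, interleaving two positive definite sequences with different limits gives a divergent one. This proves (i), and (ii) follows from $L_{h_*}\preceq L_d\preceq\Sigma_{R\mid S}$.
\end{proof}

\section{An application involving several time scales}\label{sec:scales}

The discontinuity in Example~\ref{ex:lyap} is due to its degenerate noise. For $\Omega=2I$, \citet[Section 4]{ld2025} prove convergence on treks with a single fast rate by evaluating Toeplitz determinants. We extend this to all acyclic graphs, all conditioning sets and any number of rates. No expansion is needed, because the Lyapunov equation supplies a lower bound to match \eqref{eq:upper}. The first inequality in the next proof is a directional Gaussian analogue of the bound of \citet{br1995} for the logarithmic gradient of a stationary density in terms of the drift.

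\begin{lemma}\label{lem:lyap}
Let $M$ be stable, and let $MA+AM^T+2I=0$. Then every $\Sigma\succeq0$ satisfies
\[
\Sigma\preceq(1+\gamma)A,\qquad\gamma=\|\Sigma^+\|\,\|M\Sigma\|\,\|A-\Sigma\| .
\]
\end{lemma}

\begin{proof}
The matrix $A$ is positive definite, and $A^{-1}M+M^TA^{-1}=-2A^{-2}$. Thus $\|A^{-1}u\|^2=-(A^{-1}u)^TMu$, which gives $\|A^{-1}u\|\le\|Mu\|$ for all $u$. So the symmetric matrix
\[
\Sigma A^{-1}\Sigma-\Sigma=(\Sigma-A)A^{-1}\Sigma
\]
has norm at most $\|A-\Sigma\|\|M\Sigma\|$. Multiplying on both sides by $(\Sigma^+)^{1/2}$ yields $\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|\le1+\gamma$, which is equivalent to the claim.
\end{proof}

\begin{proposition}\label{prop:scales}
Let $M^{(m)}=\diag(r^{(m)}_1,\dots,r^{(m)}_p)(B-I)$, where $B$ is strictly lower triangular and each rate $r_j^{(m)}>0$ either is constant in $m$ or tends to infinity. Then the solutions $\Sigma^{(m)}$ of \eqref{eq:lyap} with $\Omega=2I$ converge to a matrix $\Sigma$, and for all disjoint $R,S\subseteq[p]$,
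\[
\Sigma^{(m)}_{R\mid S}=\Sigma_{R\mid S}+O\big(\|\Sigma^{(m)}-\Sigma\|\big).
\]
The same estimate holds for any stable matrices $M^{(m)}$ such that $\Sigma^{(m)}\to\Sigma$ and $M^{(m)}\Sigma$ is bounded.
\end{proposition}

\begin{proof}
We begin with the last statement. Lemma~\ref{lem:lyap} and monotonicity give $\Sigma_{R\mid S}\preceq(1+\gamma_m)\Sigma^{(m)}_{R\mid S}$ with $\gamma_m=O(\|\Sigma^{(m)}-\Sigma\|)$. The opposite bound is \eqref{eq:upper}, applied to the principal submatrices on $R\cup S$.

For the triangular matrices, Plancherel's theorem gives
\[
\Sigma^{(m)}=\frac1\pi\int_\R Y(\omega)Y(\omega)^*\,d\omega,\qquad Y(\omega)=(\mathrm i\omega I-M^{(m)})^{-1}.
\]
With the index $m$ suppressed, the rows of $Y$ satisfy
\[
Y_j=\frac{e_j^T}{\mathrm i\omega+r_j}+\frac{r_j}{\mathrm i\omega+r_j}\sum_{l<j}B_{jl}Y_l .
\]
By induction on $j$, they converge pointwise as $m\to\infty$ and are $O(1/(1+|\omega|))$ uniformly in $m$. Dominated convergence shows that $\Sigma^{(m)}$ has a limit $\Sigma$. If $r_j\to\infty$, then the limiting rows satisfy $Y_j=\sum_lB_{jl}Y_l$, so the $j$-th row of $(B-I)\Sigma$ vanishes. Hence $M^{(m)}\Sigma$ does not depend on $m$, and the last statement applies.
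\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1971)]{anderson1971}
W.~N. Anderson, Jr. Shorted operators. \emph{SIAM J. Appl. Math.}, 20:520--525, 1971.

\bibitem[Arandjelovi\'c and Cheridito(2026)]{ac2026}
A.~Arandjelovi\'c and P.~Cheridito. On the continuity of conditional distributions and stratification for derivative pricing. arXiv:2610.32970, 2026.

\bibitem[Avrachenkov et~al.(2001)]{ahh2001}
K.~E. Avrachenkov, M.~Haviv, and P.~G. Howlett. Inversion of analytic matrix functions that are singular at the origin. \emph{SIAM J. Matrix Anal. Appl.}, 22(4):1175--1189, 2001.

\bibitem[B\'erczi et~al.(2023)]{berczi2023}
G.~B\'erczi, E.~Hamilton, P.~Reichenbach, and A.~Seigal. Complete collineations for maximum likelihood estimation. arXiv:2311.03329, 2023.

\bibitem[Boege et~al.(2024)]{boege2024}
T.~Boege, M.~Drton, B.~Hollering, S.~Lumpp, P.~Misra, and D.~Schkoda. Conditional independence in stationary diffusions. arXiv:2408.00583, 2024.

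\bibitem[Bogachev and R\"ockner(1995)]{br1995}
V.~I. Bogachev and M.~R\"ockner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. \emph{J. Funct. Anal.}, 133:168--223, 1995.

\bibitem[Fulton(1997)]{fulton1997}
W.~Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.

\bibitem[Kato(1995)]{kato1995}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.

\bibitem[Lauritzen(1996)]{lauritzen1996}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Lumpp and Drton(2025)]{ld2025}
S.~Lumpp and M.~Drton. On weak convergence of Gaussian conditional distributions. arXiv:2510.12412, 2025.

\bibitem[Stewart(1969)]{stewart1969}
G.~W. Stewart. On the continuity of the generalized inverse. \emph{SIAM J. Appl. Math.}, 17:33--45, 1969.

\bibitem[Stewart(1995)]{stewart1995}
G.~W. Stewart. On the perturbation of Schur complements in positive semidefinite matrices. Technical Report UMIACS-TR-95-38, University of Maryland, 1995.

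\bibitem[Usevich and Barthelm\'e(2024)]{ub2024}
K.~Usevich and S.~Barthelm\'e. Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric matrices. arXiv:2407.17047, 2024.

\end{thebibliography}

\appendix
\section{Remaining proofs}

\subsection{Proofs of the corollaries}
We keep the notation of Section~\ref{sec:proof}.

\begin{proof}[Proof of Corollary~\ref{cor:entries}]
Let $u=\Psi_*^Te_i$ and $v=\Psi_*^Te_j$, so that $u^Tv=D_{ij}$, $\|u\|^2=D_{ii}$ and $\|v\|^2=D_{jj}$. Then
\[
(L_d-\Psi_*H\Psi_*^T)_{ij}=\tfrac12(L_d+L_{h_*})_{ij}-\tfrac12u^T(2H-I)v .
\]
If $0\preceq H\preceq I$, then $\|2H-I\|\le1$. By \eqref{eq:sandwich}, all values of $L_{ij}$ thus lie in the stated interval. If $u=0$ or $v=0$, the interval is a point. Otherwise, the orthogonal projections $H_\pm$ onto the spans of $u/\|u\|\pm v/\|v\|$ have rank at most one and satisfy $u^T(2H_\pm-I)v=\pm\|u\|\|v\|$. The matrices $sH_\pm$, $0\le s\le1$, form a path from $H_+$ through $0$ to $H_-$. By \eqref{eq:sandwich}, every value in the interval is attained.
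\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
The matrices $A=P(t)+t^{3/2}I$ have expansion $P$. They satisfy $A\succeq\frac12t^{3/2}I$ and $(AZ_0)_{S,R}=O(t)$, so \eqref{eq:square} gives $A_{R\mid S}=\Sigma_{R\mid S}+O(t^{1/2})$. Thus $\Sigma_{R\mid S}\in\mathcal L$, and Theorem~\ref{thm:main} yields $L_1=\Sigma_{R\mid S}$.

By Remark~\ref{rem:f} and Lemma~\ref{lem:invariants}, condition \eqref{eq:nondeg} is equivalent to $q_1=0$, that is, to $h_*=1$. In this case $L_{h_*}=\Sigma_{R\mid S}$. If $h_*=-1$, then $L_{h_*}=\Sigma_{R\mid S}$ holds exactly when $\Sigma_{R\mid S}=0$.

Suppose that $h_*=0$. Then $q_1>q_0$, so there is an index $j\in\alpha\cap(J_1\setminus J_0)$. It satisfies $\|K_j\|+\|W_j\|=O(t)$. Since
\[
\|\Phi e_j\|\,\|W_j\|\ge e_j^T\Phi^TUWe_j=t,
\]
the vector $\Phi(0)e_j$ is nonzero. Its coordinates in $S$ vanish, so $Ce_j\ne0$. By Lemma~\ref{lem:invariants}, $L_0\ne L_1$. Hence $\mathcal L$ is not a singleton and $\Sigma_{R\mid S}\ne0$, so both sides of the asserted equivalence fail.
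\end{proof}

\subsection{Proof for indefinite matrices}
Here the identity \eqref{eq:square} suffices.

\begin{proof}[Proof of Proposition~\ref{prop:indefinite}]
Write $A=P(t)_{S,S}$ and $\Delta=\Sigma^{(m)}-P(t)$. If $A$ is invertible, put $B=A^{-1}P(t)_{S,R}$ and $Z=Z(B)$. Then \eqref{eq:square} becomes
\begin{equation}\label{eq:perturb}
\Sigma^{(m)}_{R\mid S}-P(t)_{R\mid S}=Z^T\Delta Z-\big((\Delta Z)_{S,R}\big)^T(A+\Delta_{S,S})^{-1}(\Delta Z)_{S,R}.
\end{equation}
Under \eqref{eq:indefinite}, we have $Z=O(t^{-d/2})$ and $(A+\Delta_{S,S})^{-1}=O(t^{-d})$, so the right side is $o(1)$. The bounded rational function $P(t)_{R\mid S}$ has a limit at $0$. This proves the first assertion.

Suppose now that \eqref{eq:indefinite} fails. It is enough to find an unbounded example with $\Sigma^{(m)}_{S,S}$ invertible, as an arbitrarily small perturbation then makes $\Sigma^{(m)}$ invertible as well.

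\medskip
\textbf{Case 1.} Suppose that $A$ is singular for all $t$, or that the first bound fails. By Rellich's theorem, $A$ has an eigenvalue that is $O(t^{d+1})$, with a unit eigenvector $x$. After a symmetric change of size $O(t^{d+1})$ in $P(t)$, we may assume that $x$ spans $\ker A$ and that $w=P(t)_{R,S}\,x\ne0$. Add $\gamma xx^T$ to $A$. The resulting Schur complement is $-\gamma^{-1}ww^T$ plus a matrix that does not depend on $\gamma$. Its norm exceeds $m$ for small enough $0<\gamma<t^{d+1}$.

\medskip
\textbf{Case 2.} If the first bound holds and the third fails, take $\Delta=0$.

\medskip
\textbf{Case 3.} Suppose that only the second bound fails. Since $B$ is rational in $t$, we have $\|B\|^2\ge ct^{-d-1}$ for some $c>0$. For $\Delta=t^{d+1/2}\Pi_S$, the right side of \eqref{eq:perturb} equals $t^{d+1/2}B^T(I+O(t^{1/2}))B$, which is unbounded.

\medskip
Finally, let $d=1$. The first bound in \eqref{eq:indefinite} is equivalent to \eqref{eq:nondeg} by Remark~\ref{rem:f}; assume that it holds. As $B$ is rational, the second bound says that $B$ has a limit $B(0)$. Then $\Sigma_{S,S}B(0)=\Sigma_{S,R}$. This implies \eqref{eq:image}, and
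\[
P(t)_{R\mid S}\to\Sigma_{R,R}-\Sigma_{R,S}B(0)=\Sigma_{R\mid S},
\]
so the third bound holds too. Conversely, if $\Sigma_{S,R}=\Sigma_{S,S}B_0$ for some $B_0$, then $B-B_0=A^{-1}O(t)$ is bounded.
\end{proof}

\end{document}
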